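\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}

\title{Facility Location Games with Bounded Entrance Fees:\\
Randomized Mechanisms for Two and More Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the entrance fee model of facility location, an agent pays her distance to a facility plus a fee that depends on where the facility is built. Preferences need not be single-peaked, and the classical randomized mechanisms for several facilities become manipulable. We show that their guarantees can be recovered, up to an additive term and with exact strategyproofness in expectation, whenever the fee function is bounded. Suppose that the ratio $r_e$ of the largest to the smallest fee is finite. For any number $m$ of facilities on the line, we give a strategyproof mechanism with maximum cost ratio at most $\max\{2,\,1+O((r_e-1)\log 2m)\}$. To our knowledge, no bounded ratio was known in this model for $m\ge3$. For two facilities and lower semicontinuous fees, we give a strategyproof mechanism with total cost ratio at most $\max\{4,\,10r_e-9\}$. The previous bound was linear in the number $n$ of agents. In contrast, for every bounded fee function on the line, deterministic mechanisms have total cost ratio at least $n-2$ for two facilities and $n\ge5$, and deterministic anonymous mechanisms have unbounded ratio when $n>m\ge3$.
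\end{abstract}

\section{Introduction}

In a facility location game, $n$ agents report positions on the real line and a planner builds $m$ facilities. The planner wants a small total cost (the utilitarian objective) or a small maximum cost (the egalitarian objective), and no agent should gain by lying. Moulin \cite{moulin} characterized the strategyproof rules for one facility and single-peaked preferences. Procaccia and Tennenholtz \cite{pt} proposed to compare such rules by their approximation ratios.

With several facilities, good ratios require randomization. Fotakis and Tzamos \cite{ft-det} proved that deterministic mechanisms cannot beat $n-2$ for the total cost of two facilities, and that deterministic anonymous mechanisms have unbounded ratio for three or more. Two randomized mechanisms overcome these barriers. The \textsc{Proportional} mechanism of Lu et al.\ \cite{lu} has total cost ratio $4$ for two facilities. The \textsc{Equal Cost} mechanism of Fotakis and Tzamos \cite{ft-ec} has maximum cost ratio $2$ for every $m$. Recently the constant $4$ was lowered \cite{mapeng,jia}, and constant total cost ratios were obtained for three facilities \cite{aziz,jia}. In all of these results, the cost of an agent depends on distance alone.

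\smallskip\noindent
\textbf{Facility location games with entrance fees.}
Ma, Xiao, Bai and Khoussainov \cite{ma} let a facility at $\ell$ charge a fee $e(\ell)$, for an arbitrary public function $e$. They state their bounds in terms of the max-min ratio $r_e=\emax/\emin$. They show that the median and endpoint mechanisms remain strategyproof once each report is replaced by that agent's optimal location. They also observe that this fails for \textsc{Proportional}. As a result, their total cost bound for two facilities is linear in $n$, however close $r_e$ is to $1$, and they single out this gap as an open problem. They do not treat three or more facilities. Related models restrict the facilities to candidate locations \cite{ffg,tang,walsh}, which corresponds to fees in $\{0,+\infty\}$, or multiply distances by a location-dependent factor \cite{he}.

The difficulty is that strategyproofness is an exact condition, so small fees can destroy it. If a facility may open at a reported position, an agent can move her report slightly to a cheaper spot. If it opens at her optimal location instead, she can often change her report, and with it the probabilities of the lottery, without moving that facility at all.

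\smallskip\noindent
\textbf{Contribution.}
We overcome both barriers in the presence of bounded fees. Table~\ref{tb} lists the results. Their common message is the following.
\begin{center}
\emph{Bounded entrance fees cost the guarantees of \textsc{Equal Cost} and \textsc{Proportional}\\ only an additive term per agent, which does not depend on the number of agents.}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Total cost, $m=2$ & Maximum cost, $m\ge3$\\ \hline
Previous upper bound & $O(n)$ \cite{ma} & none known to us\\ \hline
Randomized upper bound & $\max\{4,10r_e-9\}$ (Thm.~\ref{thm:tc}) & $\max\{2,1+O((r_e-1)\log2m)\}$ (Thm.~\ref{thm:mc})\\ \hline
Deterministic lower bound & $n-2$ if $n\ge5$ (Prop.~\ref{prop:tc}) & unbounded if anonymous, $n>m$ (Prop.~\ref{prop:mc})\\ \hline
\end{tabular}
\caption{Approximation ratios of strategyproof mechanisms on the line for a fee function with finite $r_e$. Theorem~\ref{thm:tc} also assumes that $e$ is lower semicontinuous.}
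\label{tb}
\end{table}

Our main result, Theorem~\ref{thm:mc}, holds for every $m$ and every bounded fee function, with no continuity assumption. From \textsc{Equal Cost} we take the plan of covering the agents by intervals, alternating between endpoints, and giving all agents the same expected cost. Fees break this plan where intervals lie close together: the point at which agents switch from one facility to the next moves, and the expected cost is no longer constant. We restore it with a process that we call a \emph{relay}. Each round of the relay opens facilities at the switching points of the previous round, so the kinks of the cost functions cancel when a round is drawn at random. The positions follow a discrete heat equation driven by the fees, and we show that their spacing drifts by only $O((\emax-\emin)\log2m)$ over any number of rounds.

Theorem~\ref{thm:tc} answers the two-facility question of \cite{ma} up to a factor depending only on $r_e$, for lower semicontinuous fees with finite $r_e$. The mechanism modifies \textsc{Proportional}. An agent at an expensive position is compensated by a higher probability of hosting the second facility, by an amount that no liar can exploit. This works in every metric space whose closed balls are compact.

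Finally, a short rescaling argument carries the deterministic lower bounds of \cite{ft-det} to every bounded fee function. For two facilities and $r_e>1$, the lower bounds in \cite{ma} were at most $3$.

We prove no ratio for $r_e=+\infty$, and we do not claim that our dependence on $r_e$ is optimal.

Section~\ref{s:model} fixes the model and Section~\ref{s:struct} develops the tools. Sections~\ref{s:tc} and~\ref{s:mc} treat the utilitarian and the egalitarian objective. Section~\ref{s:con} concludes.

\section{Model}\label{s:model}

The agents $N=\{1,\dots,n\}$ have private positions $\bx=(x_1,\dots,x_n)\in\R^n$. The number $m$ of facilities and the fee function $e:\R\to\R_{\ge0}$ are public. An \emph{outcome} is a nonempty set $Q$ of at most $m$ locations; if $|Q|<m$, some facilities share a location. The cost of an agent at $y$ is
\[
\cost(y,Q)=\min_{\ell\in Q}\bigl(|y-\ell|+e(\ell)\bigr).
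\]
This is a $1$-Lipschitz function of $y$.

A randomized mechanism $f$ maps each profile to a distribution over outcomes, and may depend on $e$. We write $\cost(y,f(\bx))$ for the expected cost at $y$, and
\[
TC(\bx,f(\bx))=\mathbb{E}_{Q\sim f(\bx)}\sum_{i}\cost(x_i,Q),\qquad
MC(\bx,f(\bx))=\mathbb{E}_{Q\sim f(\bx)}\max_{i}\cost(x_i,Q).
\]
The mechanism is \emph{strategyproof} if $\cost(x_i,f(\bx))\le\cost(x_i,f(x_i',\bx_{-i}))$ for all $\bx$, $i$ and $x_i'$. It is \emph{anonymous} if permuting the reports does not change its output. Let $OPT_{tc}(e,\bx)$ and $OPT_{mc}(e,\bx)$ be the optimal total and maximum cost. The mechanism has total cost ratio at most $\gamma$ if $TC(\bx,f(\bx))\le\gamma\, OPT_{tc}(e,\bx)$ for all $\bx$, and likewise for the maximum cost.

Throughout, $e$ is bounded. Put $\emin=\inf e$, $\emax=\sup e$ and $\Delta=\emax-\emin$. As in \cite{ma}, $r_e=1$ if $\Delta=0$, and $r_e=\emax/\emin\in(1,+\infty]$ otherwise. If $r_e$ is finite, then $\Delta=(r_e-1)\emin$. Let $R_{tc}(\bx)$ and $R_{mc}(\bx)$ be the optimal values when all fees are zero. Then
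\begin{equation}\label{eq:opt}
OPT_{tc}(e,\bx)\ge R_{tc}(\bx)+n\,\emin,\qquad OPT_{mc}(e,\bx)\ge R_{mc}(\bx)+\emin .
\end{equation}

Subtracting $\emin$ from $e$ lowers every cost by $\emin$ and does not affect incentives. We call $e$ \emph{normalized} if $\emin=0$ and $\Delta>0$, so that $0\le e\le\Delta$.

\section{Structural Properties}\label{s:struct}

In the first two subsections $e$ is normalized, and we put
\[
\rho=12\Delta\ln(2m).
\]
Note that $\rho\ge8\Delta$.

\subsection{Crossing Points and Relays}

For locations $u$ and $v$, define their \emph{crossing point} by
\[
\chi(u,v)=\frac{u+v}{2}+\frac{e(v)-e(u)}{2}.
\]
If $v-u>\Delta$, this is the point of $(u,v)$ at which an agent is indifferent between $u$ and $v$.

\begin{lemma}\label{lm:kinks}
Let $Q=\{\ell_1,\dots,\ell_p\}$ with $\ell_{j+1}-\ell_j>\Delta$ for all $j$. There is a constant $C$ such that, for all $y\in\R$,
\[
\cost(y,Q)=C+\sum_{j=1}^{p}|y-\ell_j|-\sum_{j=1}^{p-1}|y-\chi(\ell_j,\ell_{j+1})|.
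\]
\end{lemma}
\begin{proof}
Among the facilities on one side of $y$, the nearest is the cheapest, because fees differ by at most $\Delta$. So the left side has slope $-1$ before $\ell_1$, and its slope changes to $+1$ at each $\ell_j$ and back to $-1$ at each crossing point. The right side has the same slopes, and both sides are continuous.
\end{proof}

A \emph{relay} with $J\ge1$ segments on an interval $[a,b]$ has nodes $0,\dots,J$ and \emph{step} $\mu=(b-a)/J$. It runs in rounds $t=0,1,2,\dots$. Given a \emph{phase} $\sigma\in\{0,1\}$, node $j$ is \emph{active} in round $t$ if $j+t+\sigma$ is even. An active node has a position $s_j^t$. The two end nodes are always at $s_0^t=a$ and $s_J^t=b$. An interior node that is active in round $0$ starts anywhere within $\Delta/2$ of $a+j\mu$. Later positions of interior nodes are given by
\[
s_j^{t+1}=\chi(s_{j-1}^t,s_{j+1}^t).
\]
The fees perturb the positions in every round. The next lemma bounds the accumulated effect on the spacing.

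\begin{lemma}[\textbf{Bounded drift}]\label{lm:drift}
Let $J\le2m$. In every round $t$, whenever the nodes involved are active,
\[
|s_{j+1}^t-s_{j-1}^t-2\mu|\le2\rho,\qquad |s_1^t-a-\mu|\le\rho,\qquad |b-s_{J-1}^t-\mu|\le\rho .
\]
\end{lemma}
\begin{proof}
Put $u_j^t=s_j^t-a-j\mu$ and $\varepsilon_j^t=e(s_j^t)$ if $j$ is active in round $t$, and $u_j^t=\varepsilon_j^t=0$ otherwise. Since $u_0^t=u_J^t=0$, we can extend $u^t$ to an odd $2J$-periodic sequence on $\mathbb{Z}$. Extend $\varepsilon^t$ to an even $2J$-periodic sequence. Define commuting operators on $2J$-periodic sequences by
\[
(Ag)_j=\tfrac12(g_{j+1}+g_{j-1}),\qquad (Bg)_j=\tfrac12(g_{j+1}-g_{j-1}).
\]
Then $u^{t+1}=Au^t+B\varepsilon^t$. At an interior node that is active in round $t+1$, this is the update rule. At an inactive node both sides are zero by parity, and at $j=0$ and $j=J$ both sides are zero by symmetry. Both sides are odd and periodic, so the identity holds for all $j$.

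All three claims follow from $\|Bu^t\|\le\rho$, where $\|\cdot\|$ denotes the supremum norm and its operator norm. Iterating the identity gives
\begin{equation}\label{eq:duhamel}
Bu^t=BA^tu^0+\sum_{\tau=0}^{t-1}B^2A^\tau\varepsilon^{t-1-\tau}.
\end{equation}

We first bound the terms with small $\tau$. The operator $BA^\tau$ is a convolution whose coefficients are half the successive differences of the probabilities $\binom{\tau}{i}2^{-\tau}$, $i\in\mathbb{Z}$. These probabilities are unimodal, so
\[
\|BA^\tau\|\le\binom{\tau}{\lfloor\tau/2\rfloor}2^{-\tau}\le(\tau+1)^{-1/2}.
\]
Writing $B^2A^\tau=(BA^{\lfloor\tau/2\rfloor})(BA^{\lceil\tau/2\rceil})$, we get $\|B^2A^\tau\|\le2/(\tau+1)$. Hence $\sum_{\tau<J^3}\|B^2A^\tau\|\le2+6\ln J$.

For large $\tau$ we use the Fourier basis. The eigenvalues of $B^2A^\tau$ are $-\sin^2\alpha\cos^\tau\alpha$, where $\alpha=\pi l/J$ and $0\le l<2J$. The projection onto each Fourier mode has norm $1$, so $\|B^2A^\tau\|$ is at most the sum of the absolute values of the eigenvalues. Modes with $\sin\alpha=0$ contribute nothing. For the others $|\sin\alpha|\ge2/J$, so $|\cos\alpha|\le\exp(-2/J^2)$ and
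\[
\sum_{\tau\ge J^3}\sin^2\alpha\,|\cos\alpha|^\tau=(1+|\cos\alpha|)\,|\cos\alpha|^{J^3}\le2\exp(-2J).
\]
Thus $\sum_{\tau\ge J^3}\|B^2A^\tau\|\le4J\exp(-2J)\le1$.

Since $\|u^0\|\le\Delta/2$ and $\|\varepsilon^t\|\le\Delta$, equation \eqref{eq:duhamel} gives $\|Bu^t\|\le(3.5+6\ln J)\Delta\le\rho$.
\end{proof}

\subsection{Covers}

A relay with $2k-1$ segments uses only $k$ facilities in each round. This suggests the following way to cover the agents. For $\lambda>0$, a \emph{block} of \emph{order} $k\in\{1,2,\dots\}$ is a closed interval of length $(2k-1)\lambda$. A \emph{$\lambda$-cover} of $\bx$ is a family of blocks of total order at most $m$ whose union contains every $x_i$. It is \emph{separated} if any two of its blocks are more than $\lambda$ apart.

Let $\lambda(\bx)$ be the least $\lambda\ge100\rho$ for which $\bx$ has a $\lambda$-cover. The minimum exists, because there are finitely many ways to divide the agents into groups and give the groups orders, and each way is feasible on a closed half-line of values of $\lambda$.

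\begin{lemma}\label{lm:cover}
For every profile $\bx$ the following hold.
\begin{enumerate}
\item[(a)] $\bx$ has a separated $\lambda(\bx)$-cover.
\item[(b)] $\lambda(\bx)\le\max\{2R_{mc}(\bx),100\rho\}$.
\item[(c)] If $\lambda\ge100\rho$ and $x_i$ is at distance $s$ from the union of a $\lambda$-cover of $(x_i',\bx_{-i})$, then $\lambda(\bx)\le\lambda+s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Two blocks of orders $k$ and $k'$ at distance at most $\lambda$ lie in an interval of length $(2k-1)\lambda+\lambda+(2k'-1)\lambda$. This interval is a block of order $k+k'$. Merge such pairs until none remains.

(b) The agents can be covered by $m$ intervals of length $2R_{mc}(\bx)$.

(c) When $\lambda$ is replaced by $\lambda+s$, each block can be lengthened by at least $s$. Lengthen the block nearest to $x_i$ toward $x_i$, and the others in any direction.
\end{proof}

\subsection{Removing the Fees from a Deterministic Mechanism}

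\begin{lemma}\label{lm:scale}
Let $e$ be any bounded fee function on the line, and fix $n$ and $m$. Suppose that a deterministic strategyproof mechanism $f$ for $e$ has total cost ratio at most $\gamma<\infty$. Then so does some deterministic strategyproof mechanism $f_0$ for zero fees. If $f$ is anonymous, so is $f_0$.
\end{lemma}
\begin{proof}
List each outcome as a sorted $m$-tuple, repeating its last location if necessary. For a positive integer $h$, let $f_h(\bx)=f(h\bx)/h$. The distance from $y$ to the nearest coordinate of $f_h(\bx)$ differs from $\cost(hy,f(h\bx))/h$ by at most $\emax/h$. So with zero fees, no agent gains more than $\emax/h$ by lying to $f_h$, and the total cost of $f_h(\bx)$ is at most $\gamma(R_{tc}(\bx)+n\emax/h)$.

Fix a nonprincipal ultrafilter on the positive integers, and take the limit of $f_h(\bx)$ along it in $[-\infty,+\infty]^m$. By the cost bound, some coordinate of the limit is finite. Let $f_0(\bx)$ be the set of finite coordinates. For every $y$, the distance from $y$ to $f_0(\bx)$ is the limit of the distances from $y$ to $f_h(\bx)$. The incentive inequalities, the cost bound and anonymity therefore pass to $f_0$.
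\end{proof}

\section{Utilitarian Version with Two Facilities}\label{s:tc}

For the upper bound of this section, the line may be replaced by any metric space $(X,d)$ whose closed balls are compact. The definitions of Section~\ref{s:model} carry over with $d(y,\ell)$ in place of $|y-\ell|$. We assume that $e$ is lower semicontinuous. Then every position $x$ has an \emph{optimal location} $x^*$, which minimizes $d(x,\ell)+e(\ell)$ over $\ell$. Ties are broken in a fixed way.

\begin{theorem}\label{thm:tc}
Let $m=2$ and let $e$ be bounded and lower semicontinuous. There is a randomized strategyproof mechanism $f$ such that, for all $\bx$,
\[
TC(\bx,f(\bx))\le4R_{tc}(\bx)+n(\emin+10\Delta).
\]
Hence, if $r_e$ is finite, its total cost ratio is at most $\max\{4,\,10r_e-9\}$.
\end{theorem}

The \textsc{Proportional} mechanism opens a facility at the position $x_i$ of a uniformly random agent, and a second one at $x_j$ with probability proportional to $d(x_i,x_j)$. Lu et al.\ \cite{lu} proved that, with zero fees, it is strategyproof and has expected total cost at most $4R_{tc}(\bx)$ in every metric space. This settles the case $\Delta=0$, so we take $e$ to be normalized.

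\subsection{Proposals}

Suppose that the first facility is at $z$, and let $D(y)=d(y,z)+e(z)$ be the cost of using it from $y$. A \emph{proposal} is a point of $Y=\{y:D(y)\ge2\Delta\}$ or the blank symbol $\bot$. A proposal $y\in Y$ has a \emph{mass} and a \emph{weight},
\[
q(y)=\frac{D(y)^2}{D(y)-e(y)},\qquad w(y)=\max\{D(y),4\Delta\}+2\Delta .
\]
For $D\ge2\Delta$ we have $D^2/(D-\Delta)=D+\Delta+\Delta^2/(D-\Delta)\le D+2\Delta$. Thus $D(y)\le q(y)\le w(y)$. The \emph{value} of $y$ to an agent at $x$ is its mass times her saving from a facility at $y$:
\[
G(x,y)=q(y)\bigl(D(x)-d(x,y)-e(y)\bigr)^+ .
\]
For the blank, put $q(\bot)=G(x,\bot)=D(\bot)=0$ and $w(\bot)=6\Delta$. The mass is chosen so that $G(x,x)=D(x)^2$ for $x\in Y$, whatever the fee at $x$.

We assign a proposal $p(x)$ to each position $x$. If $x\in Y$, then $p(x)=x$. Otherwise $p(x)$ is a fixed maximizer of $G(x,\cdot)$ over $Y_0\cup\{\bot\}$, where $Y_0=\{y:2\Delta\le D(y)\le4\Delta\}$.

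A maximizer exists. Since $D(x)-d(x,y)\le D(y)$, the continuous function
\[
(y,t)\mapsto \frac{D(y)^2\,(D(x)-d(x,y)-t)^+}{D(y)-t}
\]
on $Y_0\times[0,\Delta]$ is nonincreasing in $t$. Substituting $t=e(y)$ shows that $G(x,\cdot)$ is upper semicontinuous on the compact set $Y_0$.

\begin{lemma}\label{lm:best}
For every position $x$, every proposal $y$ and every $t\in[0,D(x)]$,
\[
G(x,y)-t\,w(y)\le G(x,p(x))-t\,w(p(x)).
\]
\end{lemma}
\begin{proof}
\textbf{Case 1}: $x\notin Y$. If $G(x,y)>0$, then $d(x,y)<D(x)$, so $D(y)<2D(x)<4\Delta$ and $y\in Y_0$. Hence $p(x)$ has the largest value among all proposals. It also has the smallest possible weight, $6\Delta$.

\noindent\textbf{Case 2}: $x\in Y$. We claim that
\begin{equation}\label{eq:G}
G(x,y)\le\min\{D(x),D(y)\}^2 .
\end{equation}
We may assume $G(x,y)>0$. Then $u=D(x)-d(x,y)$ satisfies $e(y)<u\le D(y)$, and so
\[
G(x,y)=D(y)^2\,\frac{u-e(y)}{D(y)-e(y)}\le D(y)\,u .
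\]
This is at most $D(y)^2$. It is also at most $(D(x)+d(x,y))(D(x)-d(x,y))\le D(x)^2$, which proves \eqref{eq:G}.

If $D(y)\ge D(x)$, then $G(x,y)\le G(x,x)$ and $w(y)\ge w(x)$, and we are done. If $D(y)<D(x)$, then
\[
G(x,x)-G(x,y)\ge D(x)^2-D(y)^2\ge D(x)\bigl(D(x)-D(y)\bigr)\ge t\bigl(w(x)-w(y)\bigr).\qedhere
\]
\end{proof}

\subsection{The Mechanism}

Draw an agent $i$ uniformly at random and open the first facility at $z=x_i^*$. For this $z$, let $p_j=p(x_j)$ for $j\in N$, and let $W=\sum_{j}w(p_j)$. Select agent $j$ with probability $q(p_j)/W$ and open the second facility at $p_j$. With the remaining probability, open it at $z$.

\begin{proof}[Proof of Theorem~\ref{thm:tc}]
We first prove strategyproofness, conditionally on the agent $i$ drawn first. If agent $i$ is truthful, she gets her optimal location and cannot do better. An agent $j\ne i$ at $x=x_j$ cannot move $z$, and her report matters only through her proposal $y$. Her expected cost is $D(x)$ minus
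\begin{equation}\label{eq:saving}
\frac{\Gamma+G(x,y)}{W'+w(y)},\qquad\text{where }\ \Gamma=\sum_{l\ne j}G(x,p_l),\quad W'=\sum_{l\ne j}w(p_l).
\end{equation}
Let $t$ be the value of \eqref{eq:saving} at $y=p(x)$. Costs are nonnegative, so $t\in[0,D(x)]$. By Lemma~\ref{lm:best}, every proposal $y$ satisfies
\[
\Gamma+G(x,y)-t\bigl(W'+w(y)\bigr)\le\Gamma+G(x,p(x))-t\bigl(W'+w(p(x))\bigr)=0 .
\]
So no report makes \eqref{eq:saving} larger than $t$.

We now bound the total cost, again conditionally on $i$. Put
\[
d_j=d(x_i,x_j),\qquad S=\sum_l d_l,\qquad S_j=\sum_l\min\{d_l,d(x_l,x_j)\}\le S .
\]
Since $d(x_i,z)+e(z)\le e(x_i)\le\Delta$, we have $|D(x_j)-d_j|\le\Delta$ for all $j$. Hence every outcome has total cost at most $S+n\Delta$, and an outcome containing $x_j$ has total cost at most $S_j+n\Delta$. If $S=0$, the first bound suffices, so let $S>0$.

We have $W\le S+6n\Delta$. If $d_j>3\Delta$, then $p_j=x_j$ and $q(p_j)\ge d_j-\Delta$. So the probability that agent $j$ is selected and a facility opens at $x_j$ is at least
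\[
\pi_j=\frac{(d_j-3\Delta)^+}{S+6n\Delta}.
\]
These numbers satisfy $\pi_j\le d_j/S$ and $1-\sum_j\pi_j\le9n\Delta/(S+6n\Delta)$. The expected total cost is therefore at most
\begin{align*}
n\Delta+S-\sum_j\pi_j(S-S_j)
&=n\Delta+\sum_j\frac{d_j}{S}S_j+\sum_j\Bigl(\frac{d_j}{S}-\pi_j\Bigr)(S-S_j)\\
&\le\sum_j\frac{d_j}{S}S_j+10n\Delta .
\end{align*}
The last sum is the expected total cost of \textsc{Proportional} with zero fees, given that $i$ is drawn first. Its average over $i$ is at most $4R_{tc}(\bx)$. Undoing the normalization adds $n\emin$, and the ratio follows from \eqref{eq:opt}.
\end{proof}

\noindent\textbf{Lower bound for deterministic mechanisms.}
With zero fees and $n\ge5$, every deterministic strategyproof two-facility mechanism on the line has total cost ratio at least $n-2$ \cite{ft-det}. Lemma~\ref{lm:scale} gives the following.

\begin{proposition}\label{prop:tc}
Let $m=2$ and $n\ge5$. For every bounded fee function on the line, every deterministic strategyproof mechanism has total cost ratio at least $n-2$.
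\end{proposition}

\section{Egalitarian Version with Any Number of Facilities}\label{s:mc}

We return to the line, and assume nothing about $e$ except that it is bounded.

\begin{theorem}\label{thm:mc}
There is an absolute constant $K$ with the following property. For every $m\ge1$ and every bounded fee function $e$, there is an anonymous randomized strategyproof mechanism $f$ such that, for all $\bx$ and $i\in N$,
\begin{align*}
MC(\bx,f(\bx))&\le2R_{mc}(\bx)+\emin+K\Delta\ln(2m),\\
\cost(x_i,f(\bx))&\le R_{mc}(\bx)+\emin+K\Delta\ln(2m).
\end{align*}
Hence, if $r_e$ is finite and $\kappa=1+K(r_e-1)\ln(2m)$, its maximum cost ratio is at most $\max\{2,\kappa\}$ and its total cost ratio is at most $\max\{n/2,\kappa\}$.
\end{theorem}

The proof gives $K=1320$, which we have not tried to optimize. With zero fees, \textsc{Equal Cost} is anonymous and strategyproof, has maximum cost at most $2R_{mc}(\bx)$, and gives each agent expected cost at most $R_{mc}(\bx)$ \cite[Theorem 3.1]{ft-ec}. This settles the case $\Delta=0$, so we take $e$ to be normalized. The theorem rests on the next proposition, whose bounds do not involve the individual fees.

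\begin{proposition}\label{prop:lottery}
Let $\lambda\ge100\rho$ and let $U$ be the union of a separated $\lambda$-cover. There is a finitely supported distribution over outcomes $Q$ such that
\begin{enumerate}
\item[(a)] $\mathbb{E}\,\cost(y,Q)=\lambda/2+\rho$ for every $y\in U$;
\item[(b)] $\mathbb{E}\,\cost(y,Q)\ge\lambda/2+\rho+s/2$ for every $y$ at distance $s$ from $U$;
\item[(c)] $\mathbb{E}\max_{y\in U}\cost(y,Q)\le\lambda+10\rho$.
\end{enumerate}
\end{proposition}

We first make the expected cost constant on each block, and then make these constants equal.

\subsection{A Constant Expected Cost on Each Block}

Fix the cover. Each block $I=[a,b]$, of order $k$, runs a relay in one of two \emph{modes}.
\begin{itemize}
\item In the \emph{narrow} mode, the relay has $2k-1$ segments on $[a,b]$. Its step is $\mu_I=\lambda$.
\item In the \emph{wide} mode with $k=1$, it has one segment on $[a-\lambda/4,b+\lambda/4]$.
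\item In the \emph{wide} mode with $k\ge2$, it has $\lceil2(2k-1)/3\rceil$ segments on $[a,b]$.
\end{itemize}
In the wide mode, $5\lambda/4\le\mu_I\le3\lambda/2$. Indeed, $\mu_I=3\lambda/2$ for $k\le2$, and for $k\ge3$ the number of segments is at most $4k/3\le4(2k-1)/5$.

In either mode, between $1$ and $k$ nodes are active in each round. By Lemma~\ref{lm:drift} and $\mu_I\ge100\rho$, the active nodes lie in the interval of the relay, in the order of their indices, and more than $\Delta$ apart. In particular, interior nodes always lie in $I$.

Let $\omega$ assign a mode to each block. Choose the phases from left to right so that \emph{the last node of each block and the first node of the next block are active in the same rounds}.

We choose starting positions that are themselves crossing points. Let $H$ be the convex hull of $U$, and let $L$ be its length plus $\Delta$. For an interior node $j$ of $I$ that is active in round $0$, put $v=a+j\mu_I$ and
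\[
s_j^0=\chi(v-L,v+L).
\]
This is within $\Delta/2$ of $v$. We call $\{v-L,v+L\}$ the \emph{starting pair} of the node. Since $H\subseteq[v-L,v+L]$, Lemma~\ref{lm:kinks} shows that on $H$ the cost of the starting pair is a constant minus $|y-s_j^0|$.

Let $Q_I^t$ be the set of positions of the active nodes of $I$ in round $t$, and let $Q^t=\bigcup_IQ_I^t$. Fix an even integer $T\ge8m(L+\Delta)/\rho$. Form a list with the following entries:
\begin{itemize}
\item the \emph{regular entries} $Q^0,\dots,Q^{T-1}$;
\item for each interior node $j$, of any block, that is active in round $0$, two \emph{corrections}: its starting pair and the singleton $\{s_j^T\}$.
\end{itemize}
Every entry has at most $m$ locations, because interior nodes exist only when $m\ge2$. Let $\mathcal{D}_\omega$ be the uniform distribution on this list.

There are at most $2m$ corrections, and each has cost at most $L+\Delta$ on $H$. So the probability $\eta$ of drawing a correction satisfies
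\begin{equation}\label{eq:eta}
\eta\,(L+\Delta)\le\rho/4\qquad\text{and}\qquad\eta\le1/400,
\end{equation}
where the second bound uses $L\ge\lambda\ge100\rho$.

\begin{lemma}\label{lm:local}
For every $\omega$, round $t$, block $I$ and $y\in I$, we have $\cost(y,Q^t)=\cost(y,Q_I^t)\le\mu_I+\rho+\Delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:drift}, $y$ is within $\mu_I+\rho$ of a point of $Q_I^t$. This gives the inequality. For the equality, it suffices by symmetry to rule out the nodes of blocks to the right of $I=[a,b]$. Let the next block begin at $a'>b+\lambda$.

\noindent\textbf{Case 1}: the last node of $I$ is active. It lies in $[b,b+\lambda/4]$, while all nodes of later blocks lie at or beyond $a'-\lambda/4$. They are farther from $y$ by more than $\lambda/2>\Delta$.

\noindent\textbf{Case 2}: the last node of $I$ is inactive. Then so is the first node of the next block. By Lemma~\ref{lm:drift}, all active nodes of later blocks lie at or beyond $a'+\lambda-\rho$. Their distance from $y$ exceeds $2\lambda-\rho\ge3\lambda/2+\rho+\Delta$.
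\end{proof}

\begin{lemma}[\textbf{Cancellation}]\label{lm:flat}
For every $\omega$ and every block $I$, the expected cost under $\mathcal{D}_\omega$ is constant on $I$. Its value differs from $\mu_I/2$ by at most $\rho$.
\end{lemma}
\begin{proof}
Let $y\in I$. Let $\Phi^t(y)$ be the sum of $|y-s_j^t|$ over the interior nodes of $I$ that are active in round $t$. The crossing points of consecutive points of $Q_I^t$ are exactly the positions of the interior nodes active in round $t+1$. Each end node is active in half of the rounds, and the distances from $y$ to the two end nodes have a constant sum. By Lemmas~\ref{lm:kinks} and~\ref{lm:local},
\[
\sum_{t=0}^{T-1}\cost(y,Q^t)=C+\sum_{t=0}^{T-1}\bigl(\Phi^t(y)-\Phi^{t+1}(y)\bigr)=C+\Phi^0(y)-\Phi^T(y),
\]
where $C$ does not depend on $y\in I$.

Since $T$ is even, the same nodes are active in rounds $0$ and $T$. The two corrections of a node $j$ contribute a constant plus $|y-s_j^T|-|y-s_j^0|$. Summed over the nodes of $I$, these terms cancel $\Phi^0(y)-\Phi^T(y)$. For a node of another block, $s_j^0$ and $s_j^T$ lie on the same side of $I$, so the term is constant on $I$. This proves the first claim.

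To estimate the value, evaluate at the left endpoint $a$ of $I$. Suppose first that the relay runs on $I$ itself. The cost at $a$ lies in $[0,\Delta]$ when node $0$ is active, and in $[\mu_I-\rho,\mu_I+\rho+\Delta]$ when it is not. So the average over the regular entries lies in
\[
\bigl[(\mu_I-\rho)/2,\ (\mu_I+\rho)/2+\Delta\bigr].
\]
The same holds for a wide block of order $1$, where the average lies in $[\mu_I/2,\mu_I/2+\Delta]$. By \eqref{eq:eta} and $\mu_I/2\le L$, including the corrections widens this range by at most $\rho/4$ on each side. Since $\Delta\le\rho/8$, the second claim follows.
\end{proof}

The next lemma makes it costly for an agent to be left outside the cover.

\begin{lemma}\label{lm:outside}
Suppose that all blocks are narrow. Let $y\notin U$, and let $b$ be a point of $U$ nearest to $y$. Then $\cost(y,Q^t)\ge\cost(b,Q^t)+\frac{9}{10}|y-b|$ in every round $t$.
\end{lemma}
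\begin{proof}
By symmetry, let $b$ be the right endpoint of a block $I$, with $y>b$. Every node at or before $b$ costs at least $\cost(b,Q^t)+(y-b)$ from $y$. If there are later blocks, let the next one begin at $a'$. Then $a'-y\ge y-b$ and $a'-y>\lambda/2\ge50\rho$.

If the last node of $I$ is active, then $\cost(b,Q^t)\le\Delta$, and the nodes of later blocks are at distance at least $a'-y$ from $y$. If it is inactive, then $\cost(b,Q^t)\le\lambda+\rho+\Delta$, and the active nodes of later blocks are at distance at least $a'-y+\lambda-\rho$. In both cases their cost from $y$ exceeds $\cost(b,Q^t)$ by at least
\[
a'-y-3\rho\ge\tfrac{9}{10}(a'-y)\ge\tfrac{9}{10}(y-b).\qedhere
\]
\end{proof}

\subsection{The Mechanism}

\begin{proof}[Proof of Proposition~\ref{prop:lottery}]
Let $\bar\theta=16\rho/\lambda\le0.16$. Give each block $I$ a threshold $\theta_I\in[0,\bar\theta]$. Draw one number $\xi$ uniformly from $[0,1]$, make $I$ wide if and only if $\xi<\theta_I$, and draw the outcome from $\mathcal{D}_\omega$ for the resulting $\omega$.

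(a) By Lemma~\ref{lm:flat}, the expected cost has a constant value $F_I(\theta)$ on each block $I$. The probability of each $\omega$ is continuous in the vector $\theta$, and hence so is $F_I$. Whatever the other thresholds are, the same lemma gives
\begin{align*}
F_I(\theta)&\le\lambda/2+\rho &&\text{if }\theta_I=0,\\
F_I(\theta)&\ge\lambda/2+\bar\theta\lambda/8-\rho=\lambda/2+\rho &&\text{if }\theta_I=\bar\theta .
\end{align*}
The Poincar\'e--Miranda theorem states that a continuous map from a cube in $\R^p$ to $\R^p$ has a zero if, for each $j$, its $j$th coordinate is nonpositive on the lower $j$th face and nonnegative on the upper one. So there is a $\theta$ with $F_I(\theta)=\lambda/2+\rho$ for all $I$. We use this $\theta$.

(b) Let $s>0$ and let $b$ be a point of $U$ nearest to $y$. With probability at least $(1-0.16)(1-1/400)>4/5$, all blocks are narrow and the entry is regular. In that event, Lemma~\ref{lm:outside} shows that the cost at $y$ exceeds the cost at $b$ by at least $9s/10$. In any other event it falls short by at most $s$, because costs are $1$-Lipschitz. The expected difference is at least $\frac45\cdot\frac{9}{10}s-\frac15s\ge s/2$. Now apply (a) at $b$.

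(c) By Lemma~\ref{lm:local}, a regular entry has cost at most $\lambda+\rho+\Delta$ on $U$ if all blocks are narrow, and at most $\lambda/2$ more otherwise. Some block is wide with probability at most $\bar\theta$. Together with \eqref{eq:eta}, this bounds the expected maximum by
\[
\lambda+\rho+\Delta+\bar\theta\lambda/2+\rho/4\le\lambda+10\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Given the reports $\bx$, the mechanism takes a separated $\lambda(\bx)$-cover, which exists by Lemma~\ref{lm:cover}(a), and outputs the distribution of Proposition~\ref{prop:lottery}. All choices are fixed as functions of the set of reported positions, so the mechanism is anonymous.

A truthful agent $i$ lies in the cover, so her expected cost is $\lambda(\bx)/2+\rho$. Suppose that she reports $x_i'$ instead. Let $\lambda'=\lambda(x_i',\bx_{-i})$, and let $s$ be the distance from $x_i$ to the union of the new cover. By Proposition~\ref{prop:lottery}(b) and Lemma~\ref{lm:cover}(c), her expected cost is at least
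\[
(\lambda'+s)/2+\rho\ge\lambda(\bx)/2+\rho .
\]
Thus the mechanism is strategyproof.

By Lemma~\ref{lm:cover}(b), each agent has expected cost at most $R_{mc}(\bx)+51\rho$, and the expected maximum cost is at most $2R_{mc}(\bx)+110\rho$. Undoing the normalization adds $\emin$ to both. This gives the two inequalities with $K=1320$.

The maximum cost ratio follows from \eqref{eq:opt}. For the total cost ratio we also use $R_{tc}(\bx)\ge2R_{mc}(\bx)$. To see this, note that the agents served by one facility together travel at least the diameter of their group, and some group has diameter at least $2R_{mc}(\bx)$.
\end{proof}

\noindent\textbf{Lower bound for deterministic mechanisms.}
With zero fees and $n>m\ge3$, no deterministic anonymous strategyproof mechanism on the line has a finite total cost ratio \cite[Theorem 7.1]{ft-det}. A maximum cost ratio of $\gamma$ implies a total cost ratio of at most $n\gamma$. Lemma~\ref{lm:scale} therefore gives the following.

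\begin{proposition}\label{prop:mc}
Let $n>m\ge3$. For every bounded fee function on the line, no deterministic anonymous strategyproof mechanism has a finite ratio for the total cost or for the maximum cost.
\end{proposition}

\section{Conclusions and Future Work}\label{s:con}

For each fee function with finite $r_e$ and each number of facilities, randomization gives a maximum cost ratio that is independent of the number of agents. If the fees are also lower semicontinuous, it does the same for the total cost of two facilities. So the two classical separations between deterministic and randomized mechanisms persist when preferences are not single-peaked.

Three questions are not settled here. The first is the right dependence on $r_e$, and in particular whether three facilities admit a bounded ratio with no restriction on the fees. The relay must open facilities at crossing points whatever they charge, so it does not apply when some fees are infinite. The second is whether the factor $\log2m$, which comes only from Lemma~\ref{lm:drift}, can be removed. The third is whether the total cost of three or more facilities with bounded fees can be approximated within a factor independent of $n$.

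\end{document}
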